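# The Price of the Entropic Certificate: Instance-Optimal Policy Identification Is Tractable for Risk Seekers and NP-Hard under Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best policy identification in finite-horizon tabular MDPs under the entropic risk measure with parameter $\beta$. The worst-case optimal algorithm of Essakine and Vernade (2026) stops once it has certified the optimal *value*, although only a *policy* is requested. We ask what this certificate costs on a given MDP, and find that the answer depends on the sign of $\beta$. For fixed $\beta>0$, it costs at most a polynomial factor on every MDP. One quantity, computed by dynamic programming, gives the sample complexity of each instance up to polynomial factors, and an efficient algorithm attains it. For fixed $\beta<0$, the certificate can cost an exponential factor, and no efficient stopping rule can always avoid the loss. There are two-action MDPs on which a PAC algorithm stops after polynomially many episodes, but no efficient PAC algorithm does unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

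## 1 Introduction

Risk-sensitive reinforcement learning ranks policies by more than their mean return. The entropic risk measure $\frac1\beta\log\mathbb E[e^{\beta R}]$ is the classical criterion that does so while keeping a Bellman recursion (Howard and Matheson, 1972). It is risk-seeking for $\beta>0$ and risk-averse for $\beta<0$.

Learning under this criterion is exponentially expensive in the worst case. Mortensen and Talebi (2025) proved a lower bound of order $e^{|\beta|H}$, where $H$ is the effective horizon. Essakine and Vernade (2026) obtained matching exponents in the episodic forward model, and Bahrami et al. (2026) did so in the discounted generative model. All these exponents depend on $\beta$ only through $|\beta|$.

The algorithm of Essakine and Vernade stops when its *entropic certificate*, an interval containing both the optimal value and the value of the returned policy, becomes short. Yet one can often tell which policy is best without knowing its value. This suggests the following question.

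> On a given MDP, is the exponential cost paid for finding the policy, or only for certifying its value? In the second case, can a better stopping rule avoid it?

Our contributions are as follows.

- **For $\beta>0$, the certificate is almost free.** We prove a lower bound on *every* MDP, for algorithms that only return a policy (Theorem 2). An efficient certifying algorithm matches it up to polynomial factors (Theorem 4). For rewards that do not depend on the action, we deduce the exact exponential rate in $\beta$ of the sample complexity of each fixed MDP (Corollary 5).
- **For $\beta<0$, the certificate can be exponentially wasteful, and avoiding the waste is NP-hard.** Two states suffice to separate identification from certification (Proposition 8). Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the sample complexity of an efficient algorithm cannot be bounded by any polynomial in the size of the MDP and its optimal sample complexity. This holds at constant accuracy and confidence (Theorem 9 and Corollary 10).

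## 2 Episodic Reinforcement Learning under Entropic Risk

An MDP $\mathcal M$ has $S\ge2$ states, $A\ge2$ actions, horizon $H$ and initial state $s_1$. The rewards $r_h(s,a)\in[0,1]$ are known and the kernel $p=(p_h)_{h\le H}$ is unknown. The learner collects episodes starting from $s_1$. We call $p_h(\cdot|s,a)$ a *row* of $p$, and write $\mathbf 1_y$ for the point mass at $y$. Let
$$\bar r_h(s)=\max_a r_h(s,a),\qquad \Delta=\max_{h,s,a}\big(\bar r_h(s)-r_h(s,a)\big)\le1 .$$

**Policies and values.** Policies are deterministic and Markov. For any kernel $q$, let
$$Z_h^\pi(s;q)=\mathbb E_q^\pi\Big[e^{\beta\sum_{i=h}^H r_i(S_i,A_i)}\,\Big|\,S_h=s\Big],\qquad V_h^\pi=\tfrac1\beta\log Z_h^\pi ,$$
where conditioning means starting the process at $(h,s)$. Set $V_h^\star=\max_\pi V_h^\pi$ and $Z_h^\star=e^{\beta V_h^\star}$. We drop $h$ and $s$ at $(1,s_1)$. A policy $\pi$ is $\varepsilon$-optimal for $q$ if $V^\pi(q)\ge V^\star(q)-\varepsilon$. Throughout,
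$$\gamma:=|\beta|\varepsilon\le1,\qquad \delta\le1/8 ,$$
and $\tilde O$ hides constants and logarithmic factors, including those in $1/\delta$.

**Best policy identification.** An algorithm is *PAC* if, under every kernel, with probability at least $1-\delta$, it stops at a finite episode $\tau$ and returns an $\varepsilon$-optimal policy. It is *certifying* if, on the same event, it also returns a number within $\varepsilon$ of $V^\star$. The certificate of Essakine and Vernade provides such a number. An algorithm is *efficient* if, for fixed $\beta,\varepsilon,\delta$, its first $t$ episodes take time polynomial in $t$ and the size of the MDP.

**Definition (complexity of an instance).** $T(\mathcal M)$ is the least integer $t\ge1$ such that some PAC algorithm has $\mathbb P_p(\tau\le t)\ge1/2$. We define $T^{\rm cert}(\mathcal M)$ in the same way with certifying algorithms.

The algorithm in this definition may be designed for $\mathcal M$ and use unlimited computation. It must remain correct under all other kernels.

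**Doubling scale.** Let $W_h(s)=\max_\pi\mathbb P_p^\pi(S_h=s)$ be the reachability of $(h,s)$, as in Wagenmaker et al. (2022). Concatenating two policies gives
$$W_i(s)\,\mathbb P_p^\pi(S_h=x\mid S_i=s)\le W_h(x)\qquad(i\le h).\tag{1}$$
For real $n\ge1$, set $\eta_h^n(s)=\min\{1,\,1/(nW_h(s))\}$ and
$$\mathcal N_n=\big\{q:\ \mathrm{TV}\big(q_h(\cdot|s,a),p_h(\cdot|s,a)\big)\le\eta_h^n(s)\ \text{ for all }h,s,a\big\}.$$
For $\beta>0$, let $\bar Z_h^n(s)=\max_{q\in\mathcal N_n}Z_h^\star(s;q)$. Since rows are constrained separately,
$$\bar Z_h^n(s)=\max_a\ e^{\beta r_h(s,a)}\max_{\mu:\ \mathrm{TV}(\mu,\,p_h(\cdot|s,a))\le\eta_h^n(s)}\mu\bar Z_{h+1}^n,\qquad \bar Z_{H+1}^n=1,\tag{2}$$
and a single kernel $\bar p^{\,n}\in\mathcal N_n$ attains all these maxima.

**Definition (doubling scale).** For $\beta>0$, $\ \kappa(\mathcal M)=\min\{n\ge1:\ \bar Z^n\le2Z^\star(p)\}$.

The minimum exists because $\bar Z^n$ is continuous and decreases to $Z^\star(p)$. The definition is a one-sided local modulus of continuity, in the spirit of Donoho and Liu (1991). It involves no suboptimality gaps.

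**Prior bounds.** For small $\varepsilon$, the leading term of Essakine and Vernade (2026) has exponential factor $e^{|\beta|G_{\max}}$, where $G_{\max}$ is the largest achievable return. Their lower bound holds on a constructed MDP. They relate the difficulty to the $\chi^2$-divergence between the tilted and nominal trajectory laws, and suggest that it explains the growth in $\beta$ seen in their experiments. The bounds of Mortensen and Talebi (2025) and Bahrami et al. (2026) are worst-case, with the same exponent for values and for policies.

**Risk-neutral instance optimality.** Policy certificates are due to Dann et al. (2019). Narang et al. (2024) study the gain from comparing policies instead of evaluating them. Al-Marjani et al. (2023) ask whether their instance-dependent lower bound can be attained efficiently. At fixed $\varepsilon$, only polynomial factors are at stake there, because an efficient algorithm needs $\tilde O(SAH^3/\varepsilon^2)$ episodes (Ménard et al., 2021).

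**Computational hardness.** Kane et al. (2022) prove a computational–statistical gap under function approximation. Boone and Maillard (2025) show that checking their asymptotic regret lower bound is coNP-hard. Closest to Theorem 9 is the coNP-hardness of certifying the regret of a policy over an uncertainty set (Ghavamzadeh et al., 2016; Engelen et al., 2026). Those reductions choose the uncertainty set. In learning, every row is uncertain in every direction, and Theorems 2 and 4 show that this difference matters.

## 3 Lower bound

We start from a standard coupling bound, valid for both signs of $\beta$.

**Lemma 1.** *If $q\in\mathcal N_n$, the laws under $p$ and $q$ of any algorithm's first $t$ episodes and decisions are within $tSH/n$ in total variation. If two kernels of $\mathcal N_n$ have no common $\varepsilon$-optimal policy, every PAC algorithm satisfies*
$$\mathbb P_p(\tau\le t)\le2\delta+2tSH/n .$$

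*Proof.* Use the same internal randomness under both kernels, and couple transitions maximally while the histories agree. They first differ at a given step of a given episode with probability at most $\sum_sW_h(s)\eta_h^n(s)\le S/n$. For the second claim, on $\{\tau\le t\}$ the output is wrong for one of the two kernels. Each of these two events has probability at most $\delta$ under its own kernel. ∎

**Theorem 2.** *Let $\beta>0$. Every MDP satisfies*
$$T(\mathcal M)\ \ge\ \frac{\kappa(\mathcal M)}{900\,e^{2\beta\Delta}\,S^4H^4}.$$

*Sketch of proof.* Suppose an undetectable transition could greatly increase the value. It can be hidden behind either of two actions, and the learner cannot tell which one to play. Changing the action loses at most a factor $e^{\beta\Delta}$, which a slightly larger transition probability makes up for.

This argument fails at states so rare that the hidden transition already has probability one. Along a path of such states, the losses $e^{\beta\Delta}$ would compound. We therefore make the path deterministic under all actions, condition the rest of the MDP to avoid it, and hide a single entrance behind one action. The full proof is in Appendix B. ∎

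Some factor exponential in $\beta\Delta$ is necessary. Suppose action 1 earns $1/2$ more than the others, while the state contributes at most $1/(2H)$ per step. Then action 1 is optimal under every kernel and $T=1$, although $\kappa$ can be exponential in $\beta$.

Lemma 1 with $t=1$ gives $\bar Z^n\le Z^\star(p)+SHe^{\beta H}/n$, so $\kappa\le SHe^{\beta(H-V^\star)}$. Doubling $n$ in (2) therefore computes $\kappa$ within a factor 2 in polynomial time.

## 4 Algorithm and Matching Upper Bound

Let $n_h^t(s,a)$ be the visit counts after $t$ episodes. Let $\hat p^t$ be the empirical kernel, taken uniform on unvisited rows. Define
$$\alpha(n)=\log(8S^2AHn^2/\delta),\qquad b(n)=\min\{1,\,2SH\alpha(n)/n\},\qquad b(0)=1,$$
and $b_h^t(s,a)=b(n_h^t(s,a))$. The confidence set $\mathcal C^t$ consists of the kernels $q$ such that, on each row with $n=n_h^t(s,a)\ge1$,
$$\Big|\sqrt{q_h(y|s,a)}-\sqrt{\hat p_h^t(y|s,a)}\Big|\le\sqrt{\alpha(n)/n}\qquad\text{for all }y .$$

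**Sampling rule.** We use a variant of RF-Express (Ménard et al., 2021). The policy $\pi^{t+1}$ is greedy in the recursion
$$\hat B_h(s)=\max_a\min\big\{1,\ b_h^t(s,a)+\hat p_h^t\hat B_{h+1}(s,a)\big\},\qquad\hat B_{H+1}=0.\tag{3}$$
Write $d^2(\mu,\nu)=\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$. The following lemma is proved in Appendix A.

**Lemma 3.** *On an event $\mathcal E$ of probability at least $1-\delta$, we have $p\in\mathcal C^t$ for all $t$. Moreover, for all $t\ge1$, $q\in\mathcal C^t$ and $(h,s,a)$,*
$$W_h(s)\,d^2\big(p_h(\cdot|s,a),q_h(\cdot|s,a)\big)\le\xi_t:=128\,S^2AH^2\alpha(t)^2/t .$$

**Certificate and stopping rule.** Let
$$\overline V^t=\max_\pi\max_{q\in\mathcal C^t}V^\pi(q),\qquad\underline V^t=\max_\pi\min_{q\in\mathcal C^t}V^\pi(q).$$
The set $\mathcal C^t$ is a product over rows, so both quantities are computed by backward induction (Iyengar, 2005). Each backup optimizes a linear function over a box intersected with the simplex, which is done greedily after sorting the next-step values. This takes $O(S^2AH)$ arithmetic operations per episode. Rounding each backup outward by $\varepsilon/(8H)$ would affect only the constants below.

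> **Algorithm 1.** For $t=0,1,2,\dots$:
> 1. If $\overline V^t-\underline V^t\le\varepsilon$, return $\underline V^t$ and a policy attaining it.
> 2. Otherwise play $\pi^{t+1}$ and update the counts.

**Theorem 4.** *Algorithm 1 is PAC and certifying for every $\beta\ne0$. If $\beta>0$, then on every MDP, with probability at least $1-\delta$,*
$$\tau=\tilde O\big(S^3AH^4\,\kappa(\mathcal M)/\gamma^2\big).$$

Together, Theorems 2 and 4 give, for $\beta>0$ and every MDP,
$$T(\mathcal M)\ \le\ T^{\rm cert}(\mathcal M)\ \le\ \tilde O\big(e^{2\beta\Delta}S^7AH^8\gamma^{-2}\;T(\mathcal M)\big),$$
and one efficient algorithm attains the upper bound. We have not optimized the polynomial, which is worse than that of Essakine and Vernade on worst-case instances. The gain is that the exponential part is correct on each instance.

**The exponent of a fixed MDP.** Consider any sequence $(s_1,a_1,\dots,s_H,a_H)$ starting at the initial state. Call step $h$ a *jump* if $W_h(s_h)>0$ and $p_h(s_{h+1}|s_h,a_h)=0$. Let $G_j$ be the largest return of a sequence with at most $j$ jumps, so that $G_0=G_{\max}$.

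**Corollary 5.** *Fix $\delta$ and an MDP with $\Delta=0$, and take $\varepsilon=1/\beta$. Then*
$$\lim_{\beta\to+\infty}\frac{\log T(\mathcal M)}{\beta}=\max_{1\le j\le H}\frac{G_j-G_{\max}}{j}.$$

The proof is in Appendix B. The exponent measures how far unseen transitions could raise the return *above* $G_{\max}$.

In the eight-state MDP used in the experiments of Essakine and Vernade, $G_{\max}=H-2$ and $G_j=H-1$ for $j\ge1$. Its exponent is therefore $1$ for every $H\ge3$.

In the other direction, suppose all actions stay in a state of reward 0, while an unreachable state has reward 1. Then $G_{\max}$ and all the $\chi^2$-divergences vanish, but the exponent is $H-1$. So the additive term of order $e^{\beta H}$ in their proof, which they discard for small $\varepsilon$, cannot be replaced by one of order $e^{\beta G_{\max}}$.

## 5 Proof of Theorem 4

On $\mathcal E$, the returned policy satisfies $\underline V^\tau\le V^{\hat\pi}(p)\le V^\star(p)\le\overline V^\tau$. By Lemma 3, all rows of $\mathcal C^t$ with $W_h(s)>0$ shrink to those of $p$. Hence $\overline V^t-\underline V^t\to0$, and the first claim follows.

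Now let $\beta>0$. Define the forward weights
$$F_h^\pi(x)=\mathbb E_p^\pi\Big[e^{\beta\sum_{i<h}r_i(S_i,A_i)}\,\mathbb 1\{S_h=x\}\Big],\qquad F_h(x)=\max_\pi F_h^\pi(x),$$
and the *influence* of a pair,
$$I_h^n(x)=F_h(x)\,e^{\beta\bar r_h(x)}\,\|\bar Z_{h+1}^n\|_\infty .$$

**Lemma 6.** *For all $q\in\mathcal N_n$ and all $\pi$, $\ |Z^\pi(q)-Z^\pi(p)|\le\sum_{h,x}\eta_h^n(x)I_h^n(x)$.*

*Proof.* Replacing $q$ by $p$ one step at a time gives
$$Z^\pi(q)-Z^\pi(p)=\sum_{h,x}F_h^\pi(x)\,e^{\beta r_h(x,\pi_h(x))}\,\big[(q_h-p_h)Z_{h+1}^\pi(\cdot\,;q)\big](x,\pi_h(x)).$$
Conclude with $0\le Z_{h+1}^\pi(\cdot\,;q)\le\|\bar Z_{h+1}^n\|_\infty$. ∎

The next lemma shows that rarely reached states have little influence. It uses a Doob transform.

**Lemma 7.** *For all $n\ge1$ and $(h,x)$, $\ I_h^n(x)\le(n+1)\,W_h(x)\,\bar Z^n$.*

*Proof.* We may assume $w=W_h(x)>0$. Let $\pi$ attain $F_h(x)$. For $i\le h$, put
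$$g_i(s)=1+\frac{\mathbb P_p^\pi(S_h=x\mid S_i=s)}{nw}.$$
We modify $p$ in three places.

- For $i<h$, set $q_i(y|s,\pi_i(s))=p_i(y|s,\pi_i(s))\,g_{i+1}(y)/g_i(s)$. This is a probability vector and dominates $p_i/g_i(s)$. By (1), $g_i(s)-1\le1/(nW_i(s))$, so the row moves by at most $\eta_i^n(s)$.
- At $(h,x)$, mix each row, with weight $1/(1+nw)\le\eta_h^n(x)$, with the point mass at a maximizer of $\bar Z_{h+1}^n$.
- After step $h$, use $\bar p^{\,n}$.

The resulting kernel lies in $\mathcal N_n$. Under $\pi$, the probability of each path to $(h,x)$ is multiplied by
$$\frac{g_h(x)}{g_1(s_1)}\ge\frac{1+nw}{nw}\cdot\frac n{n+1}.$$
Follow $\pi$, play an action of reward $\bar r_h(x)$ at $(h,x)$, and then play optimally. This gives $\bar Z^n\ge I_h^n(x)/((n+1)w)$. ∎

Set $N=20SH\kappa/\gamma$. Since $I^N\le I^\kappa$, Lemma 7 gives $\eta_h^N(x)I_h^N(x)\le4\kappa Z^\star(p)/N$. By Lemma 6,
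$$|Z^\pi(q)-Z^\pi(p)|\le\tfrac\gamma5\,Z^\star(p)\qquad\text{for all }q\in\mathcal N_N\text{ and all }\pi.\tag{4}$$

It remains to compare $\mathcal C^t$ with $\mathcal N_N$. For $x,y\ge0$ and $0<\lambda\le1$,
$$x\le(1+\lambda)y+\tfrac2\lambda(\sqrt x-\sqrt y)^2.\tag{5}$$
Take $\lambda=\gamma/(4H)$, and suppose that $\mathcal E$ holds and $\xi_t\le\lambda/(2N)$. Let $q\in\mathcal C^t$. On each row, (5) and Lemma 3 show that
$$\sum_y\Big(\frac q{1+\lambda}-p\Big)_+\le\eta_h^N(s),\qquad\sum_y\big(p-(1+\lambda)q\big)_+\le\eta_h^N(s).$$
Row by row, choose probability vectors $q'$ and $q''$ with
$$\frac q{1+\lambda}\le q'\le\max\Big\{\frac q{1+\lambda},\,p\Big\},\qquad\min\{p,(1+\lambda)q\}\le q''\le(1+\lambda)q .$$
They exist because each lower bound has mass at most 1 and each upper bound has mass at least 1. Both kernels lie in $\mathcal N_N$, and $q''/(1+\lambda)\le q\le(1+\lambda)q'$.

Let $\pi^\star$ be optimal for $p$. By (4), for every $\pi$,
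$$Z^\pi(q)\le e^{\gamma/4}(1+\tfrac\gamma5)Z^\star(p),\qquad Z^{\pi^\star}(q)\ge e^{-\gamma/4}(1-\tfrac\gamma5)Z^\star(p).$$
Therefore $\beta(\overline V^t-\underline V^t)\le\frac\gamma2+\log\frac{1+\gamma/5}{1-\gamma/5}\le\gamma$. The algorithm has thus stopped once $\xi_t\le\gamma^2/(160SH^2\kappa)$, which gives the stated bound. ∎

## 6 Risk aversion

For $\beta<0$, a rare transition of large exponential weight makes an action worse. To mislead the learner, it must lie behind the action the learner chooses. It changes nothing if the alternatives are already known to be as bad.

A stopping rule can exploit this. The **exhaustive algorithm** samples according to (3). It stops when some policy is $\varepsilon$-optimal for every $q\in\mathcal C^t$, and returns that policy. It stops no later than Algorithm 1 and is PAC by Lemma 3.

**Proposition 8.** *For $\beta<0$ and every $H$, there is an MDP with two states and two actions such that*
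$$T(\mathcal M)=\tilde O(H^3/\gamma),\qquad T^{\rm cert}(\mathcal M)\ge e^{|\beta|(H-1)}/32 .$$

One would like an efficient rule that finds such savings whenever they exist. The next theorem rules this out.

**Theorem 9.** *Fix $\beta<0$, $\varepsilon\le1/|\beta|$, $\delta\le1/8$ and $\zeta\in(0,1)$. From a 3-CNF formula $\varphi$ one can build, in polynomial time, an MDP $\mathcal M_\varphi$ with two actions and rewards in $\{0,1\}$ such that:*

1. *If $\varphi$ is unsatisfiable, the exhaustive algorithm stops within $\tilde O(S^6H^5/\gamma^3)$ episodes with probability at least $1-\delta$.*
2. *If $\varphi$ is satisfiable, every PAC algorithm has $\mathbb P\big(\tau\le\exp(H^{1-\zeta})\big)\le1/3$.*

*Sketch of proof.* Each literal is a state that is costly during one block of time. Undetectable transitions can chain one literal per variable into a very costly trajectory. We read the chained literals as the false ones. By paying a toll, the learner is shown a random clause and may move to any of its literals. The toll is worthwhile only if every clause offers a literal off the chain. To decline the toll with confidence, the learner must either refute $\varphi$ or sample long enough to exclude the chain. Proposition 8 and Theorem 9 are proved in Appendix C. ∎

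**Corollary 10.** *Fix the parameters as in Theorem 9.*

1. *Approximating $T(\mathcal M)$ within a factor $\exp(H^{1-\zeta})$ is NP-hard.*
2. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient PAC algorithm has median stopping time at most $\mathrm{poly}(S,H,T(\mathcal M))$ on all two-action MDPs.*
3. *Unless $\mathsf{coNP}\subseteq\mathsf{MA}$, this remains so if the algorithm receives the most helpful hint of polynomial length, provided it is PAC for every hint.*

*Proof.* The first claim is Theorem 9 applied with $\zeta/2$.

For the second, simulate the algorithm on $\mathcal M_\varphi$ for the polynomial number of episodes promised in the unsatisfiable case. It stops with probability at least $1/2$ if $\varphi$ is unsatisfiable. It stops with probability at most $1/3$ if $\varphi$ is satisfiable and large. Repetition then decides 3-SAT.

For the third, the same simulation verifies the hint as a proof of unsatisfiability. ∎

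In particular, it does not help to be told the true kernel by an untrusted source. For $\beta>0$, by contrast, $\kappa$ approximates $T$ within a polynomial factor, and Algorithm 1 has the guarantee excluded in item 2.

## 7 Discussion and Conclusions

The worst-case exponents for entropic risk are symmetric in $\beta$, but the complexity of individual MDPs is not. For a risk seeker, identifying a good policy is as hard as evaluating it up to polynomial factors, so an efficient certificate loses nothing exponential. For a risk-averse learner, a small data set can determine a good policy while recognizing this fact is intractable.

Two questions remain. We do not know the best polynomial in Theorem 2. Also, our toll uses action-dependent rewards, and we do not know whether Theorem 9 holds with $\Delta=0$.

## Appendix A. Concentration events and proof of Lemma 3

**The good event.** For the mean $\hat x$ of $n$ independent Bernoulli$(x)$ variables, Chernoff's bound gives $\mathbb P(n\,\mathrm{kl}(\hat x,x)>\alpha)\le2e^{-\alpha}$. Also $\mathrm{kl}(\hat x,x)\ge(\sqrt{\hat x}-\sqrt x)^2$. A union bound over $(h,s,a,y)$ and $n$ shows that $p\in\mathcal C^t$ for all $t$, with probability at least $1-\delta/2$.

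Let $Y_i=\frac1H\sum_hb_h^{i-1}(S_h^i,A_h^i)\in[0,1]$, and let $\bar Y_i$ be its conditional mean given the earlier episodes. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{i\le t}(\bar Y_i/2-Y_i)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$,
$$\sum_{i\le t}\bar Y_i\le2\sum_{i\le t}Y_i+2\log(2/\delta)\qquad\text{for all }t.\tag{6}$$
Let $\mathcal E$ be the intersection of these two events.

**Comparing true and empirical bonuses.** On $\mathcal E$, inequality (5) with $\lambda=1/H$ shows that every $f:\mathcal S\to[0,1]$ satisfies
$$p_hf\le(1+\tfrac1H)\hat p_h^tf+b_h^t,\qquad\hat p_h^tf\le(1+\tfrac1H)p_hf+b_h^t .$$
Let $\hat B_h^\pi$ be the recursion (3) with the actions of $\pi$. Let $B_h^\pi$ be the same recursion with $p$ in place of $\hat p^t$. Put $c_h=2(1+1/H)^{H-h}\in[2,2e]$.

We claim that $B_h^\pi\le c_h\hat B_h^\pi$. The two recursions coincide at $h=H$. For $h<H$, the induction hypothesis gives
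$$b_h^t+p_hB_{h+1}^\pi\le2b_h^t+c_h\,\hat p_h^t\hat B_{h+1}^\pi\le c_h\big(b_h^t+\hat p_h^t\hat B_{h+1}^\pi\big),$$
and the claim survives truncation at 1. Symmetrically, $\hat B_h^\pi\le c_hB_h^\pi$.

Let $\Phi_t=\max_\pi B_1^\pi(s_1)$, computed with the bonuses $b^t$. Since $\pi^{t+1}$ maximizes $\hat B_1^\pi(s_1)$,
$$\Phi_t\le4e^2B_1^{\pi^{t+1}}(s_1)\le4e^2H\,\bar Y_{t+1}.$$

**Counting.** The function $b$ is nonincreasing, so $\Phi_t$ is nonincreasing. Moreover,
$$H\sum_{i\le t}Y_i\le SAH\sum_{j=0}^{t-1}b(j)\le SAH\big(1+SH\alpha(t)^2\big),$$
where we used $2(1+\log t)\le\alpha(t)$. With (6) and $\alpha(t)\ge6$, this gives
$$t\,\Phi_t\le8e^2\big(SAH+S^2AH^2\alpha(t)^2+H\alpha(t)\big)\le64\,S^2AH^2\alpha(t)^2 .$$
We have $B_i^\pi\ge p_iB_{i+1}^\pi$ and $B_h^\pi\ge b_h^t$ along $\pi$. Taking a policy that maximizes the probability of $(h,s)$ and then plays $a$ yields $\Phi_t\ge W_h(s)b_h^t(s,a)$.

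Finally, for $q\in\mathcal C^t$, a row visited $n$ times has $d^2(p,q)\le\min\{2,4S\alpha(n)/n\}\le2b(n)$. An unvisited row has $d^2(p,q)\le2=2b(0)$. Hence $W_h(s)\,d^2(p,q)\le2\Phi_t\le\xi_t$. ∎

## Appendix B. Lower bound

### B.1 Proof of Theorem 2

Let $n=10SH\,T(\mathcal M)$. Since $2\delta+\frac15<\frac12$, Lemma 1 shows that

$(\ast)$ any two kernels of $\mathcal N_n$ have a common $\varepsilon$-optimal policy.

Put $D=e^{1+\beta\Delta}$ and $N=12S^3H^3D^2n$. We will show that $\bar Z^N\le2Z^\star(p)$. This gives $\kappa\le N$, and the theorem follows from $120e^2\le900$.

In this proof, $\bar Z_h$, $\bar p$ and $I_h$ are taken at scale $N$, and $M_h=\|\bar Z_h\|_\infty$. Note that $\mathcal N_N\subseteq\mathcal N_n$.

**Step 1: one hidden transition.** Let $q\in\mathcal N_n$ agree with $p$ before step $k$. We claim that for all states $u,y$,
$$\eta_k^n(u)\,F_k(u)\,e^{\beta\bar r_k(u)}\,Z_{k+1}^\star(y;q)\le D\,Z^\star(q).\tag{7}$$
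Write $\eta=\eta_k^n(u)$. For $a\in\{1,2\}$, let $q^a\in\mathcal N_n$ be $q$ with row $(k,u,a)$ replaced by $(1-\eta)p_k(\cdot|u,a)+\eta\mathbf 1_y$. By $(\ast)$, some $\pi$ is $\varepsilon$-optimal for both. Choose $a\in\{1,2\}$ with $a\ne\pi_k(u)$. Then
$$Z^\star(q^a)\le e\,Z^\pi(q^a)=e\,Z^\pi(q)\le e\,Z^\star(q).$$
On the other hand, consider the policy that attains $F_k(u)$, plays $a$ at $(k,u)$ and then plays optimally. It shows that
$$Z^\star(q^a)\ge F_k(u)\,e^{\beta(\bar r_k(u)-\Delta)}\,\eta\,Z_{k+1}^\star(y;q).$$
This proves (7).

Apply (7) to the kernel equal to $p$ up to step $k$ and to $\bar p$ afterwards, which lies in $\mathcal N_N$. We obtain
$$\eta_k^n(u)\,I_k(u)\le D\bar Z\qquad\text{for all }(k,u).\tag{8}$$

**Step 2: one hidden path.** Call $(i,x)$ *deep* if $W_i(x)\le1/(2Hn)$. Let $k\le h\le H$, and let $(k+1,x_{k+1}),\dots,(h,x_h)$ be deep. We claim that for every $u$,
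$$\eta_k^n(u)\,F_k(u)\exp\Big(\beta\bar r_k(u)+\beta\sum_{i=k+1}^h\bar r_i(x_i)\Big)M_{h+1}\le3SD^2\bar Z.\tag{9}$$
For $h=k$, this follows from (8). Assume $h>k$, and call these deep pairs *the path*.

For $k\le i\le h+1$, let $g_i(s)$ be the smallest probability, over policies, of avoiding the path from $(i,s)$ under $p$. Thus $g_{h+1}=1$, $g$ vanishes on the path, and elsewhere $g_i(s)=\min_a(p_ig_{i+1})(s,a)$. From $s_1$, any policy meets the path with probability at most $H/(2Hn)$. Concatenating policies as in (1) gives
$$W_i(s)\,(1-g_i(s))\le1/(2n).\tag{10}$$
Choose $y_0$ with $W_{k+1}(y_0)\ge1/S$. By (10), $g_{k+1}(y_0)\ge1/2$. Let $x_{h+1}$ maximize $\bar Z_{h+1}$.

Define $q$ to be $p$ before step $k$ and $\bar p$ after step $h$. For $k\le i\le h$, use the following rules.

- (a) From $(i,x_i)$ on the path, every action leads to $x_{i+1}$.
- (b) From $(k,s)$ with $g_k(s)<1/2$, every action leads to $y_0$.
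- (c) From any other $(i,s)$ with $g_i(s)>0$, set $q_i(y|s,a)=p_i(y|s,a)\,g_{i+1}(y)/(p_ig_{i+1})(s,a)$.
- (d) All remaining rows are those of $p$.

We check that $q\in\mathcal N_n$. In case (a) the pair is deep, and in case (b) inequality (10) gives $W_k(s)<1/n$. In both cases $\eta^n=1$. In case (c) the row dominates $y\mapsto p_i(y|s,a)g_{i+1}(y)$. It therefore moves by at most $1-g_i(s)$, which is at most $\eta_i^n(s)$ by (10).

Next we bound $Z^\star(q)$. We show by backward induction that $g_i\,Z_i^\star(\cdot\,;q)\le\bar Z_i$ for $k<i\le h+1$. This is an equality at $h+1$, and is trivial where $g_i(s)=0$. Otherwise the pair is of type (c), and
$$Z_i^\star(s;q)=\max_ae^{\beta r_i(s,a)}\frac{p_i\big(g_{i+1}Z_{i+1}^\star(\cdot\,;q)\big)(s,a)}{(p_ig_{i+1})(s,a)}\le\frac{\max_ae^{\beta r_i(s,a)}\,p_i\bar Z_{i+1}(s,a)}{g_i(s)}\le\frac{\bar Z_i(s)}{g_i(s)}.$$
At step $k$, the same computation gives $Z_k^\star(s;q)\le2\bar Z_k(s)$ for pairs of type (c). For pairs of type (b), we have $Z_k^\star(s;q)\le2e^{\beta\bar r_k(s)}M_{k+1}$, and (8) gives $I_k(s)\le D\bar Z$. Therefore
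$$Z^\star(q)\le2\max_\pi\sum_sF_k^\pi(s)\bar Z_k(s)+2\sum_{s\text{ of type (b)}}I_k(s)\le(2+2SD)\bar Z\le3SD\bar Z .$$
Here the maximum is at most $\bar Z$ because it is the optimal exponential value of a kernel in $\mathcal N_N$.

By (a), $Z_{k+1}^\star(x_{k+1};q)=\exp\big(\beta\sum_{i=k+1}^h\bar r_i(x_i)\big)M_{h+1}$. Applying (7) with $y=x_{k+1}$ proves (9).

**Step 3: every influence is small.** Fix $(h,x)$ with $W_h(x)>0$, and let $\pi$ attain $F_h(x)$. Split the trajectories ending at $(h,x)$ according to their last pair $(k,u)$ that is not deep. Such a pair exists because $(1,s_1)$ is not deep.

Consider a nonempty class $(k,u)$. For $k<i\le h$, let $x_i$ maximize $\bar r_i$ among the deep states of step $i$. By (1), the class contributes to $I_h(x)$ at most
$$F_k(u)\,\frac{W_h(x)}{W_k(u)}\exp\Big(\beta\bar r_k(u)+\beta\sum_{i=k+1}^h\bar r_i(x_i)\Big)M_{h+1}.$$
Since $(k,u)$ is not deep,
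$$\eta_h^N(x)\,\frac{W_h(x)}{W_k(u)}\le\frac1{NW_k(u)}\le\frac{2Hn}N\,\eta_k^n(u).$$
There are at most $SH$ classes, so (9) gives
$$\eta_h^N(x)\,I_h(x)\le SH\cdot\frac{2Hn}N\cdot3SD^2\bar Z=\frac{\bar Z}{2SH}.$$
Pairs with $W_h(x)=0$ have $I_h(x)=0$. Lemma 6 now yields $\bar Z\le Z^\star(p)+\bar Z/2$, as required. ∎

### B.2 Proof of Corollary 5

Let $c=\max_{1\le j\le H}(G_j-G_0)/j\ge0$. By Theorems 2 and 4, it suffices to show $\kappa=\Theta(e^{\beta c})$, with constants independent of $\beta$. Let $\rho$ be the smallest positive number among the $W_h(s)$, the entries of $p$, and $1/S$. Then $\rho^He^{\beta G_0}\le Z^\star(p)\le e^{\beta G_0}$.

For the lower bound, mix each row of $p$ with the uniform law, with weight $\eta_h^n(s)/2$. The resulting kernel is in $\mathcal N_n$. Every jump now has probability at least $\rho/(2n)$, and every other transition at least $\rho/2$. Hence $\bar Z^n\ge(\rho/2)^Hn^{-j}e^{\beta G_j}$ for all $j$. Taking $n=\kappa$ gives $\kappa=\Omega(e^{\beta c})$.

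For the upper bound, let $q\in\mathcal N_n$. A jump has probability at most $1/(n\rho)$ under $q$. A sequence without jumps visits only reachable pairs, and each of its transitions has its probability multiplied by at most $1+1/(n\rho^2)$. Thus
$$\bar Z^n\le\Big(1+\frac1{n\rho^2}\Big)^HZ^\star(p)+S^H\max_{1\le j\le H}(n\rho)^{-j}e^{\beta G_j}.$$
This is at most $2Z^\star(p)$ when $n=Ce^{\beta c}$ for a large enough constant $C$. ∎

## Appendix C. The case $\beta<0$

Call $1-r_h(s,a)$ the *cost*, and let $z_h^\pi(s;q)=\mathbb E_q^\pi[e^{|\beta|\cdot(\text{cost from step }h\text{ on})}\mid S_h=s]$. A policy $\pi$ is $\varepsilon$-optimal exactly when $z^\pi\le e^\gamma\min_{\pi'}z^{\pi'}$. Let $\pi_0$ be the policy that always plays action 1. Say that $q$ is *$\lambda$-close* if $q\ge(1-\lambda)p$ entrywise on all rows with $W_h(s)>0$.

### C.1 Proof of Proposition 8

The initial state $s_g$ has cost 0. The state $s_b$ has cost 1 and is absorbing. At $s_g$, action 1 stays and action 2 leads to $s_b$.

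**Identification.** Let $\lambda=\gamma/(2H)$. All rows are deterministic and all reachable pairs have $W=1$. So on $\mathcal E$, every $q\in\mathcal C^t$ is $\lambda$-close once $\xi_t\le\lambda$.

For such $q$ and $h\ge2$, we have $q_h(s_b|s_b,1)\ge\frac12\ge q_h(s_b|s_g,1)$. Backward induction gives $z_h^{\pi_0}(s_b)\ge z_h^{\pi_0}(s_g)$. Consequently, at every reachable pair,
$$q_hz_{h+1}^{\pi_0}(s,2)\ge(1-\lambda)\,z_{h+1}^{\pi_0}(s_b)\ge(1-\lambda)\,q_hz_{h+1}^{\pi_0}(s,1).$$
A second induction gives $z^\pi\ge(1-\lambda)^Hz^{\pi_0}\ge e^{-\gamma}z^{\pi_0}$ for every $\pi$. The exhaustive algorithm therefore stops within $\tilde O(H^3/\gamma)$ episodes.

**Certification.** Let $n=e^{|\beta|(H-1)}/8$. The claim is trivial if $n<1$. Otherwise, modify $p$ so that at step 1, action 1 leads to $s_b$ with probability $1/n$. The optimal $z$ rises from $1$ to at least $8>e^2$, so the two optimal values differ by more than $2\varepsilon$. Over $t$ episodes, the two models can be coupled to agree except with probability $t/n$. A certifying algorithm thus has $\mathbb P_p(\tau\le t)\le2\delta+t/n$, and $T^{\rm cert}\ge n/4$. ∎

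### C.2 Proof of Theorem 9

**Construction.** Let $\varphi$ have $m$ variables and $k$ clauses. The states are the $2m$ literals, the $k$ clauses, and three states $s_1,s_o,s_f$. Fix an integer $j\ge2$ with $\frac{j-1}{j+1}>1-\zeta$, and set
$$L=2S^j,\qquad K=e^{|\beta|L},\qquad J=(m+\tfrac12)L,\qquad H=J+3+(m+2)L,\qquad\sigma=\frac1{\lceil7/\gamma\rceil H}.$$
Then $S\le H\le2S^{j+1}$. By repeating clauses, we may assume that $S$ exceeds any given constant. In particular, we assume $K^{1/4}\ge6S$.

Unless stated otherwise, an action has cost 0 and leaves the state unchanged.

- *Toll, steps $1,\dots,J$.* At $s_1$, action 1 leads to $s_o$. Action 2 stays at $s_1$ and costs 1.
- *Step $J+1$.* From $s_1$, both actions lead to a uniformly random clause.
- *Step $J+2$.* At a clause, action 1 leads to its first literal.
- *Step $J+3$.* At a clause, actions 1 and 2 lead to its second and third literals. From $s_o$, both actions lead to a uniformly random state.
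- *Blocks, steps $h_0=J+4,\dots,H$.* These steps form $m+2$ blocks of length $L$. In block $i\le m$, the two literals of variable $i$ cost 1 per step. In the last two blocks, $s_f$ costs 1 per step. Action 1 stays in place. Action 2 moves to a uniformly random state with probability $\sigma$ and otherwise stays.

A policy *pays* if it plays action 2 at $s_1$ in all steps $1,\dots,J$. Under $p$, a paying policy incurs cost $J$, and is at step $h_0$ in a literal of its choice from a uniformly random clause. Any other policy is at a uniformly random state at step $h_0$.

**The satisfiable case.** Under $p$, a paying policy has $z\ge(1-\sigma)^HK^{m+3/2}\ge K^{5/2}/2$, whereas $z^{\pi_0}\le K^2$. So no paying policy is $\varepsilon$-optimal for $p$.

Fix a satisfying assignment. Let $\ell_i$ be the false literal of variable $i$, and let $\ell_{m+1}=s_f$. Put $n=K^{1/(4m)}$. At the last step of each block $i\le m$, mix both rows of $\ell_i$ with $\mathbf 1_{\ell_{i+1}}$, with weight $1/n$. This defines a kernel $q\in\mathcal N_n$.

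Under $q$, a policy that does not pay spends block $i$ in $\ell_i$ for each $i\le m$, and the last two blocks in $s_f$, with probability at least
$$\frac{(1-\sigma)^H}{Sn^m}\ge\frac1{2SK^{1/4}}.$$
It therefore has $z\ge K^{m+7/4}/(2S)\ge3K^{m+3/2}$.

Now consider the policy that pays, picks a true literal in each clause, and then plays action 1. It meets no modified row and has $z=K^{m+3/2}$. Since $3>e^\gamma$, every $\varepsilon$-optimal policy for $q$ pays.

Thus $p$ and $q$ have no common $\varepsilon$-optimal policy. By Lemma 1, $\mathbb P_p(\tau\le t)\le1/3$ for $t\le n/(24SH)$. Finally,
$$\log n\ge|\beta|S^{j-1}\ge|\beta|(H/2)^{(j-1)/(j+1)},$$
so $n/(24SH)\ge\exp(H^{1-\zeta})$ for large $S$. This proves item 2.

**The unsatisfiable case.** Let $\lambda=\sigma/S$. Every reachable pair has $W\ge1/S$, and every positive entry of $p$ is at least $\lambda$. Suppose $\mathcal E$ holds and $\xi_t\le\lambda^3/(4S)$, which happens for $t=\tilde O(S^6H^5/\gamma^3)$. For $q\in\mathcal C^t$, each positive entry of a reachable row then satisfies
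$$|\sqrt q-\sqrt p|\le\tfrac12\lambda^{3/2}\le\tfrac\lambda2\sqrt p .$$
So $q$ is $\lambda$-close. It remains to show that $\pi_0$ is $\varepsilon$-optimal for every $\lambda$-close $q$.

Fix such a $q$. Write $v_h=z_h^{\pi_0}(\cdot\,;q)$ and $v=v_{h_0}$. Let $\bar v$ be the average of $v$ over the states, and let $\rho=(1-\sigma)^H$.

*Step 1: action 2 does not help in the blocks.* Every state is reachable at each step $h\ge h_0$. So, entrywise,
$$q_h(\cdot|s,2)\ge(1-\lambda)\big((1-\sigma)\mathbf 1_s+\lambda\big)\ge(1-\sigma)^2(\mathbf 1_s+\lambda)\ge(1-\sigma)^2\,q_h(\cdot|s,1).$$
Costs in the blocks do not depend on the action. Using $\lambda$-closeness before step $h_0$ as well, every policy $\pi$ satisfies
$$z^\pi(q)\ge\rho^2\,\mathbb E_p^\pi\big[e^{|\beta|\cdot(\text{cost before }h_0)}\,v(S_{h_0})\big].\tag{11}$$

*Step 2: some clause offers no escape.* We claim that some clause $C$ satisfies
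$$K^m\min_{\ell\in C}v(\ell)\ge\rho\,\|v\|_\infty.\tag{12}$$
Call a literal $\ell$ of variable $i$ *marked* if $v_h(\ell)=\|v_h\|_\infty$ at some step $h$ of block $i$.

Under action 1, the state stays in place with probability at least $1-\sigma$ at each step of the blocks. Hence every literal has $v(\ell)\ge\rho K$. If $\ell$ is marked at step $h$, then
$$v(\ell)\ge(1-\sigma)^{h-h_0}v_h(\ell)\ge(1-\sigma)^{h-h_0}v_h(s_f)\ge\rho K^2 .$$

Suppose first that some variable has no marked literal. Throughout its block, $\|v_h\|_\infty$ is attained at a state of cost 0, so $\|v_h\|_\infty\le\|v_{h+1}\|_\infty$. Each of the other $m+1$ blocks multiplies the norm by at most $K$. Thus $\|v\|_\infty\le K^{m+1}$, and every clause satisfies (12).

Otherwise, choose one marked literal per variable and make it false. Since $\varphi$ is unsatisfiable, this assignment violates some clause, all of whose literals are then marked. As $\|v\|_\infty\le K^{m+2}$, this clause satisfies (12).

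*Step 3: conclusion.* By (11), a policy that does not pay has $z\ge\rho^2\bar v$. By (11), (12) and $\sqrt K\ge k$, a paying policy has
$$z\ge\rho^2\,K^{m+1/2}\,\frac1k\min_{\ell\in C}v(\ell)\ge\rho^3\|v\|_\infty\ge\rho^3\bar v .$$
The policy $\pi_0$ incurs no cost before step $h_0$ on any trajectory. Its law at step $h_0$ dominates $1-H\lambda$ times the uniform law. Since $\|v\|_\infty\le S\bar v$,
$$z^{\pi_0}(q)\le\bar v+H\lambda\|v\|_\infty\le(1+H\sigma)\,\bar v .$$
Therefore
$$\frac{z^{\pi_0}(q)}{\min_\pi z^\pi(q)}\le(1+H\sigma)(1-\sigma)^{-3H}\le e^{7H\sigma}\le e^\gamma .$$
This proves item 1. ∎
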